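# Random splittings accelerate block proximal algorithms for convex problems with Lipschitz nonsmooth coupling

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider minimizing a convex Lipschitz function $H$ of two equal blocks of variables in $\mathbb R^n$, plus a smooth convex term, over a bounded convex set. The function $H$ is accessed through a block proximal oracle, which solves a regularized subproblem on an affine subspace of dimension $n/2$ and returns a subgradient certifying the solution. In large dimension, deterministic methods and methods whose blocks are sets of coordinates need $\Omega(\varepsilon^{-2})$ calls to reach relative accuracy $\varepsilon$, whatever Bregman distance or inertia they use. We show that blocks taken in randomly rotated frames do better. For small $\varepsilon$, an inertial algorithm succeeds with high probability after $O(\varepsilon^{-3/2}\log(1/\varepsilon))$ calls if $n\ge C\log(1/\varepsilon)$, and after $O(\varepsilon^{-1}\log(1/\varepsilon))$ calls if $n\ge\exp(C\varepsilon^{-1}\log(1/\varepsilon))$. The second bound is optimal up to the logarithm, since every randomized method needs $\Omega(\varepsilon^{-1})$ calls once $n\ge C\varepsilon^{-4}$. The main tool is that a Moreau envelope taken along a random half of the space is, at a randomly shifted point, smooth in all directions above an exponentially small scale, except with exponentially small probability.

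**Keywords** Block proximal methods · Nonsmooth coupling · Inertial · Random subspaces · Oracle complexity

**Mathematics Subject Classification** 90C25 · 90C60 · 65K05

## 1 Introduction

Let $n$ be even and write $z=(x,y)\in\mathbb R^{n/2}\times\mathbb R^{n/2}$. Let $Z\subset\mathbb R^n$ be compact and convex, let $F$ be convex and smooth, and let $H$ be convex and Lipschitz. We study the problem
$$\min_{z\in Z}\ \Phi(z)=F(z)+H(z),\tag{1}$$
in which $H$ may couple the blocks in an arbitrary nonsmooth way.

Alternating methods freeze one block and solve for the other. The PALM algorithm [4] linearizes a smooth coupling term. Nikolova and Tan [17] instead keep the coupling term in the subproblems and linearize the rest. Gao, Cai, Wang and Han [11] extended this structure-adapted approach to Bregman distances. For $F(z)=F_1(x)+F_2(y)$, their ASABP algorithm is
$$\begin{cases}
x^{k+1}\in\arg\min_x\ \{H(x,y^k)+\langle\nabla F_1(x^k),x\rangle+\tau_k^{-1}D_{h_1}(x,x^k)\},\\
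y^{k+1}\in\arg\min_y\ \{H(x^{k+1},y)+\langle\nabla F_2(y^k),y\rangle+\sigma_k^{-1}D_{h_2}(y,y^k)\},
\end{cases}\tag{2}$$
and they also propose an inertial variant. Their global convergence theorem requires, among other conditions, a product rule for $\partial H$ and Lipschitz dependence of one partial gradient on the other block. Some such condition is needed for (2). For example, the origin minimizes $\max\{x,y\}$ in each variable separately but is not a critical point.

Other analyses also restrict the coupling. Convergence is classical when the nonsmooth part is separable [19], and rates under Łojasiewicz-type conditions are studied in [3]. The complexity bounds of [2, 7, 9] need smoothness in at least one block, or a quadratic coupling. For general $H$, the benchmark is the $O(\varepsilon^{-2})$ complexity of the subgradient method, which is optimal for first-order oracles in large dimension [15]. Smoothing reduces it to $O(\varepsilon^{-1})$ when $H$ has a tractable max-representation [16], or is a sum of functions with available proximal maps in all variables [20]. Randomized smoothing [10] reduces the number of iterations but not the number of subgradients.

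This leaves open a basic question about schemes such as (2). If the coupling is merely convex and Lipschitz, is exact minimization over half of the variables worth more than one subgradient?

The answer depends on how the blocks are chosen. The table gives our bounds on the number of block subproblems needed for small relative accuracy $\varepsilon$. The oracle is that of Definition 2.1, the problem satisfies Assumption 3.1, and $C$ is an absolute constant.

| Methods | Number of calls | Dimension |
|---|---|---|
| Deterministic, arbitrary subspaces | $\Omega(\varepsilon^{-2})$ | $n\ge C\varepsilon^{-2}$ |
| Randomized, coordinate blocks | $\Omega(\varepsilon^{-2})$ | $n\ge C\varepsilon^{-6}$ |
| Randomized, arbitrary subspaces | $\Omega(\varepsilon^{-1})$ | $n\ge C\varepsilon^{-4}$ |
| Algorithm 1, random subspaces | $O(\varepsilon^{-3/2}\log\frac1\varepsilon)$ | $n\ge C\log\frac1\varepsilon$ |
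| Algorithm 1, random subspaces | $O(\varepsilon^{-1}\log\frac1\varepsilon)$ | $n\ge\exp(\frac C\varepsilon\log\frac1\varepsilon)$ |

Thus no choice of kernels, step sizes or inertia makes (2) faster in order than the subgradient method on this class. Random rotation of the blocks does give a faster method. As $n\to\infty$, the optimal exponent drops from $2$ to $1$.

Minimization over random subspaces has been analyzed for smooth functions [18], and for quadratic problems sketching is known to act like ridge regularization [13]. Proposition 3.4 is a nonsmooth statement in a similar spirit. Its proof compares Jacobian determinants, as in the Alexandrov–Bakelman–Pucci method [6]. The outer iteration is the accelerated scheme of [1], with the error analysis of [8]. The lower bounds use the chain constructions of [15, 20] and a wall function in the spirit of [5]. The first two are short adaptations of these ideas, while the third needs a new construction. We know of no earlier bound below $\varepsilon^{-2}$ for general convex Lipschitz functions with block oracles in large dimension.

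These are results on oracle complexity. Closed formulas for the subproblems are usually lost after rotation, and our absolute constants are large.

Section 2 defines the oracle and collects basic facts. Section 3 presents and analyzes the algorithm. Section 4 proves the lower bounds, and Section 5 concludes.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and the operator norm, $\mathbb B(c,s)$ for a closed ball, and $\delta_S$ for the indicator function of a set $S$. The letter $C$ denotes positive absolute constants, which may change from line to line.

### 2.1 The block proximal oracle

**Definition 2.1** A *block query* is a proper lower semicontinuous convex function $\rho$ that is bounded below and whose domain lies in an affine subspace of dimension $n/2$. An *answer* is a triple $(z,H(z),g)$ with
$$g\in\partial H(z),\qquad -g\in\partial\rho(z).$$
The query is a *coordinate query* if at least $n/2$ coordinates are constant on $\operatorname{dom}\rho$.

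Thus $z$ minimizes $H+\rho$, and $g$ certifies this. Since $H$ is finite, an answer exists whenever a minimizer does, which is the case for all queries below. If there are several answers, the oracle may choose any of them, using $H$ and the queries made so far.

**Remark 2.2**

(i) When $F=0$, both steps of (2) are coordinate queries. So is exact minimization over a coordinate block.

(ii) The query $\rho=\delta_{\{z\}}$ returns a subgradient at $z$.

(iii) If $H$ is differentiable, the certificate is $\nabla H(z)$. In general it is obtained from a dual solution of the subproblem.

### 2.2 Block envelopes and regular points

Let $H$ be convex and $1$-Lipschitz, let $\lambda>0$, and let $P$ be the orthogonal projection onto a subspace $V$ of dimension $n/2$. The *block envelope* of $H$ is
$$\psi_P(c)=\min_{v\in V}\Big\{H(c+v)+\frac1{2\lambda}\|v\|^2\Big\}.$$

**Lemma 2.3** *The function $\psi_P$ is convex and $1$-Lipschitz, and $H-\lambda/2\le\psi_P\le H$. Moreover,*
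$$g\in\partial\psi_P(c)\iff g\in\partial H(c-\lambda Pg).\tag{3}$$
*These vectors $g$ are exactly the certificates for the query $\rho=\delta_{c+V}+\|\cdot-c\|^2/(2\lambda)$.*

**Proof** The bounds follow by taking $v=0$ and from $H(c+v)\ge H(c)-\|v\|$. As an infimal convolution, $\psi_P$ is convex with conjugate $H^*+\frac\lambda2\|P\cdot\|^2$. Hence $c\in\partial\psi_P^*(g)$ if and only if $c-\lambda Pg\in\partial H^*(g)$. This is (3), and it gives $\|g\|\le1$. Finally, $-g\in\partial\rho(z)$ means that $z=c-\lambda Pg$. □

The envelope is smooth along $V$, but in general not along $V^\perp$. The next notion measures smoothness in all directions at one point.

**Definition 2.4** The pair $(c,P)$ is *$(L,r)$-regular* if
$$\operatorname{diam}\partial\psi_P(\mathbb B(c,s))\le Ls\qquad\text{for all }s\ge r.$$

**Lemma 2.5** *Let $(c,P)$ be $(L,r)$-regular and let $g\in\partial\psi_P(c)$.*

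(i) *For all $w$, $\ \psi_P(c+w)\le\psi_P(c)+\langle g,w\rangle+\frac L2\|w\|^2+Lr\|w\|$.*

(ii) *If $\|\tilde c-c\|+\lambda\|\tilde P-P\|\le r$, then $(\tilde c,\tilde P)$ is $(2L,r)$-regular, and $\|\tilde g-g\|\le Lr$ for every $\tilde g\in\partial\psi_{\tilde P}(\tilde c)$.*

**Proof** Subgradients at $c+tw$ differ from $g$ by at most $L(t\|w\|+r)$. Integrating over $t\in[0,1]$ gives (i).

By (3), $\tilde g\in\partial\psi_{\tilde P}(p)$ implies $\tilde g\in\partial\psi_P(p+\lambda(P-\tilde P)\tilde g)$. Therefore
$$\partial\psi_{\tilde P}(\mathbb B(\tilde c,s))\subset\partial\psi_P(\mathbb B(c,s+r))\qquad\text{for all }s\ge0,$$
which gives (ii). □

### 2.3 Probabilistic tools

A *normalized Gaussian* is a vector with law $N(0,I/n)$. A *uniform projection* is $P=UP_0U^\top$, where $P_0(x,y)=(x,0)$ and $U$ is Haar distributed on $SO(n)$.

**Lemma 2.6**

(i) *A normalized Gaussian $\xi$ satisfies $\Pr(\|\xi\|>1+s)\le e^{-ns^2/2}$ for $s\ge0$.*

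(ii) *For $0<t<1$, the unit sphere of $\mathbb R^d$ has a $t$-net with at most $(1+2/t)^d$ points. The convex hull of a $\frac12$-net contains $\mathbb B(0,\frac12)$.*

(iii) *For a unit vector $a$ and a uniform projection $P$, $\Pr(\|Pa\|\le s)\le(2s)^{n/2}$.*

(iv) *Let $X$ be a finite family of independent normalized Gaussians and Haar matrices in $SO(n)$, with the $\ell_2$-sum of the Euclidean and Frobenius distances. There is an absolute constant $C_0\ge1$ such that*
$$\Pr(X\in\mathcal A)\ge\frac1n\quad\Longrightarrow\quad\Pr\Big(\operatorname{dist}(X,\mathcal A)<C_0\sqrt{\tfrac{\log n}{n}}\Big)\ge\frac34 .$$

**Proof** Parts (i) and (ii) are standard [12]. In (iii), $\|Pa\|^2$ has the law $\mathrm{Beta}(n/4,n/4)$, whose Chernoff bound is $(4s^2(1-s^2))^{n/4}$ for $s^2\le1/2$.

In (iv), each factor satisfies a logarithmic Sobolev inequality with constant $C/n$, and so does the product [12, 14]. Hence $\Pr(|\varphi-\mathbb E\varphi|\ge s)\le2e^{-ns^2/C}$ for every $1$-Lipschitz $\varphi$. Apply this to $\varphi=\operatorname{dist}(\cdot,\mathcal A)$, first with $s=\mathbb E\varphi$ and then to the upper tail. □

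## 3 Algorithm and convergence

If $H$ is $M$-Lipschitz and $Z\subset\mathbb B(0,R)$, relative accuracy $\varepsilon$ means an objective gap of at most $\varepsilon MR$. We rescale so that $M=R=1$.

**Assumption 3.1**

(i) $Z\subset\mathbb B(0,1)$ is nonempty, closed and convex.

(ii) $H:\mathbb R^n\to\mathbb R$ is convex and $1$-Lipschitz.

(iii) $F:\mathbb R^n\to\mathbb R$ is convex and $\nabla F$ is $L_F$-Lipschitz.

(iv) $0<\varepsilon\le\varepsilon_0$ and $\varepsilon L_F\le1$, where $\varepsilon_0$ is a sufficiently small absolute constant.

An *$\varepsilon$-solution* is a point $z\in Z$ with $\Phi(z)-\min_Z\Phi\le\varepsilon$.

### 3.1 The IRBP algorithm

Let $\sigma=10e^{20}$, and let $L_1\ge1$ be the absolute constant of Proposition 3.4. Set
$$\lambda=\frac{\varepsilon}{20\sigma},\quad L=\frac{L_1}\lambda,\quad\Lambda=20L,\quad K=\Big\lceil\sqrt{32\Lambda/\varepsilon}\Big\rceil,\quad m=\Big\lceil4\log\frac1\varepsilon+5\Big\rceil .$$
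Note that $L\ge L_F$ and $K=O(1/\varepsilon)$. The inertial random block proximal (IRBP) algorithm uses $B$ random splittings, which are drawn once and then kept fixed.

---

**Algorithm 1** IRBP

1. Choose $z^0=u^0\in Z$. Draw independent uniform projections $P_b=U_bP_0U_b^\top$, with ranges $V_b$, and independent normalized Gaussians $\xi_b$, for $b=1,\dots,B$.

2. For $k=0,\dots,K-1$, put $\theta_k=2/(k+2)$ and do the following.

   (i) Draw a new normalized Gaussian $\zeta_k$ and set
   $$\bar z^k=(1-\theta_k)z^k+\theta_ku^k+\varepsilon^2\zeta_k,\qquad c_b^k=\bar z^k+\sigma\lambda\xi_b .$$

   (ii) For each $b$, let $g_b^k$ be the certificate returned for
   $$\min\Big\{H(z)+\frac1{2\lambda}\|z-c_b^k\|^2:\ z\in c_b^k+V_b\Big\}.$$

   (iii) With $g^k=\nabla F(\bar z^k)+\frac1B\sum_bg_b^k$, compute
   $$u^{k+1}=\operatorname{Proj}_Z\Big(u^k-\frac{g^k}{\theta_k\Lambda}\Big),\qquad z^{k+1}=(1-\theta_k)z^k+\theta_ku^{k+1}.$$

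3. Return $z^K$.

---

The algorithm makes $KB$ oracle calls, $K$ evaluations of $\nabla F$ and $K$ projections onto $Z$. By Lemma 2.3, $g^k\in\partial\Psi(\bar z^k)$, where
$$\Psi(z)=F(z)+\frac1B\sum_{b=1}^B\psi_{P_b}(z+\sigma\lambda\xi_b).$$

The function $\Psi$ need not be smooth. We first show that each envelope is regular at a fixed point with very high probability. We then deal with the dependence of the iterates on the splittings.

### 3.2 Regularity of random block envelopes

Put $\kappa=2e^{20}-1$, $t_0=e^{-20}/48$ and $L_0=5/t_0^2$. For a positive semidefinite matrix $A$, define
$$Q(A,P)=A(I+PA)^{-1}=A^{1/2}(I+A^{1/2}PA^{1/2})^{-1}A^{1/2}.$$
Then $0\preceq Q(A,P)\preceq A$, and
$$\langle w,Q(A,P)w\rangle=\min_{v\in V}\{\langle w+v,A(w+v)\rangle+\|v\|^2\},\tag{4}$$
where the minimum is attained at $v=-PA(I+PA)^{-1}w$.

**Lemma 3.2** *For every $A\succeq0$ and a uniform projection $P$,*
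$$\mathbb E\big[\det(I+PA)\,\mathbf 1\{\|Q(A,P)\|>L_0\}\big]\le e^{-5n}\det(I+\kappa A).$$

**Proof** We always have
$$\det(I+PA)=\det(I+A^{1/2}PA^{1/2})\le\det(I+A)\le\det(I+\kappa A).$$
Let $E$ be spanned by the eigenvectors of $A$ with eigenvalues $\alpha\ge1$. Each such eigenvalue satisfies $(1+\alpha)/(1+\kappa\alpha)\le e^{-20}$. This proves the claim if $\dim E\ge n/4$.

Suppose that $\dim E<n/4$. It is enough to show $\Pr(\|Q(A,P)\|>L_0)\le e^{-5n}$. Apply Lemma 2.6(iii) with $s=2t_0$ to a $t_0$-net of the unit sphere of $E$. Except with probability
$$(3/t_0)^{n/4}(4t_0)^{n/2}=e^{-5n},$$
we have $\|Pa\|\ge t_0\|a\|$ for all $a\in E$. In that case the orthogonal projection from $V$ to $E$, which is the adjoint of $P|_E$, has a right inverse of norm at most $1/t_0$. So for each unit vector $w$ there is $v\in V$ with $w+v\in E^\perp$ and $\|v\|\le1/t_0$. Since $A\preceq I$ on $E^\perp$, (4) gives
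$$\langle w,Q(A,P)w\rangle\le(1+1/t_0)^2+1/t_0^2\le L_0.\qquad\square$$

**Lemma 3.3** *Let $H$ be convex, $1$-Lipschitz and $C^2$, and let $\lambda=1$. If $P$ is a uniform projection and $\xi$ an independent normalized Gaussian, then for every $c\in\mathbb R^n$,*
$$\Pr\big(\|\nabla^2\psi_P(c+\sigma\xi)\|>L_0\big)\le2e^{-4n}.$$

**Proof** By translation, take $c=0$. Write $A(z)=\nabla^2H(z)$. The maps
$$T_P(z)=z+P\nabla H(z),\qquad T_*(z)=z+\kappa\nabla H(z)$$
are bijections of $\mathbb R^n$, whose inverses are the block proximal map and the proximal map of $\kappa H$. Their Jacobian determinants are positive, so they are $C^1$ diffeomorphisms. By (3), $\nabla\psi_P\circ T_P=\nabla H$, and hence $\nabla^2\psi_P(T_P(z))=Q(A(z),P)$.

Let $\gamma$ be the density of $\sigma\xi$. We have $\|T_P(z)-T_*(z)\|\le\kappa+1=\sigma/5$. If $\|T_P(z)\|\le4\sigma$, it follows that $\|T_*(z)\|^2-\|T_P(z)\|^2\le2\sigma^2$, and so $\gamma(T_P(z))\le e^n\gamma(T_*(z))$. Changing variables twice and using Lemma 3.2,
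$$\begin{aligned}
&\Pr\big(\|\nabla^2\psi_P(\sigma\xi)\|>L_0,\ \|\xi\|\le4\big)\\
&\qquad\le e^n\int\gamma(T_*(z))\,\mathbb E\big[\det(I+PA(z))\mathbf 1\{\|Q(A(z),P)\|>L_0\}\big]\,dz\\
&\qquad\le e^{-4n}\int\gamma(T_*(z))\det(I+\kappa A(z))\,dz=e^{-4n}.
\end{aligned}$$
Finally, $\Pr(\|\xi\|>4)\le e^{-9n/2}$. □

**Proposition 3.4** *There is an absolute constant $L_1$ with the following property. Let $H$ be convex and $1$-Lipschitz, let $\lambda>0$ and $c\in\mathbb R^n$, and let $P,\xi$ be as in Lemma 3.3. With probability at least $1-8e^{-n}$, the pair $(c+\sigma\lambda\xi,P)$ is $(L_1/\lambda,\lambda e^{-n/2})$-regular.*

**Proof** Replacing $H$ by $H(\lambda\,\cdot)/\lambda$, we may take $\lambda=1$. Put $p=c+\sigma\xi$ and
$$q(w)=\psi_P(p+w)+\psi_P(p-w)-2\psi_P(p).$$

Let $\tilde H=\mathbb EH(\cdot+e^{-n}\zeta)$ for a normalized Gaussian $\zeta$. This function is smooth, convex and $1$-Lipschitz, with $|\tilde H-H|\le e^{-n}$ and $\|\nabla^2\tilde H\|\le\sqrt n\,e^n$. Its block envelope therefore satisfies $|\tilde\psi_P-\psi_P|\le e^{-n}$ and $\|\nabla^2\tilde\psi_P\|\le\sqrt n\,e^n$. For fixed $w$, Taylor's formula gives
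$$q(w)\le(L_0+Y_w)\|w\|^2+4e^{-n},$$
where
$$Y_w=\sqrt n\,e^n\int_{-1}^1(1-|t|)\,\mathbf 1\{\|\nabla^2\tilde\psi_P(p+tw)\|>L_0\}\,dt .$$
By Lemma 3.3 and Markov's inequality, $\Pr(Y_w>1)\le2\sqrt n\,e^{-3n}$.

Let $\mathcal N$ be a $\frac12$-net of the unit sphere with at most $5^n$ points. Except with probability $2(n+2)\sqrt n\,5^ne^{-3n}\le8e^{-n}$, we have $Y_w\le1$ for all $w\in2^j\mathcal N$ and all integers $-n\le j\le1$. We work on this event.

For $s\in[e^{-n/2},1]$, choose $j$ with $2s\le2^j<4s$. Then $\mathbb B(0,s)$ lies in the convex hull of $2^j\mathcal N$. Since $q$ is convex,
$$q\le L_2s^2\quad\text{on }\mathbb B(0,s),\qquad L_2=16(L_0+1)+4 .$$
This also holds for $s>1$, because $q(w)\le2\|w\|$.

Fix $g\in\partial\psi_P(p)$ and let $D(w)=\psi_P(p+w)-\psi_P(p)-\langle g,w\rangle$, so that $0\le D\le q$. Let $s\ge e^{-n/2}$, $\|w\|\le s$ and $g'\in\partial\psi_P(p+w)$. For every unit vector $a$,
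$$s\langle g'-g,a\rangle\le D(w+sa)-D(w)\le4L_2s^2 .$$
Hence $\|g'-g\|\le4L_2s$, and we may take $L_1=8L_2$. □

### 3.3 Rate of convergence

**Lemma 3.5** *Suppose that Assumption 3.1 holds, that $\|\xi_b\|\le2$ and $\|\zeta_k\|\le2$ for all $b,k$, and that for all $k<K$ and all $z$,*
$$\Psi(z)\le\Psi(\bar z^k)+\langle g^k,z-\bar z^k\rangle+\frac\Lambda8\|z-\bar z^k\|^2+\sqrt\varepsilon\,\|z-\bar z^k\|.\tag{5}$$
*Then $z^K$ is an $\varepsilon$-solution.*

**Proof** Let $\ell_k(z)=\Psi(\bar z^k)+\langle g^k,z-\bar z^k\rangle$, an affine minorant of $\Psi$. We have $\sqrt\varepsilon\,s\le\Lambda s^2/8+2\varepsilon/\Lambda$ for all $s$, and
$$\|z^{k+1}-\bar z^k\|^2\le2\theta_k^2\|u^{k+1}-u^k\|^2+8\varepsilon^4.$$
With $\eta=2\Lambda\varepsilon^4+2\varepsilon/\Lambda$, inequality (5) therefore gives
$$\Psi(z^{k+1})\le(1-\theta_k)\Psi(z^k)+\theta_k\Big[\ell_k(u^{k+1})+\frac{\theta_k\Lambda}2\|u^{k+1}-u^k\|^2\Big]+\eta .$$
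The point $u^{k+1}$ minimizes the strongly convex expression in brackets over $Z$. Let $z^*$ solve (1) and put $\Delta_k=\Psi(z^k)-\Psi(z^*)$. Then
$$\Delta_{k+1}\le(1-\theta_k)\Delta_k+\frac{\theta_k^2\Lambda}2\big(\|z^*-u^k\|^2-\|z^*-u^{k+1}\|^2\big)+\eta .$$
Divide by $\theta_k^2$ and sum, using $\theta_0=1$ and $(1-\theta_{k+1})/\theta_{k+1}^2\le1/\theta_k^2$. We obtain
$$\Delta_K\le\frac{8\Lambda}{(K+1)^2}+K\eta\le\frac\varepsilon4+K\eta .$$
Write $\Lambda=C_1/\varepsilon$ with $C_1=400\sigma L_1$. Then $K\le12\sqrt{C_1}/\varepsilon$, and for small $\varepsilon_0$,
$$K\eta\le24C_1^{3/2}\varepsilon^2+24\varepsilon/\sqrt{C_1}\le\varepsilon/4.$$
Since $|\Psi-\Phi|\le2\sigma\lambda+\lambda/2\le\varepsilon/8$, the claim follows. □

Let $r_*=\lambda e^{-n/2}$. For $p\in\mathbb R^n$, let $\nu(p)$ be the number of indices $b$ for which $(p+\sigma\lambda\xi_b,P_b)$ is not $(L,r_*)$-regular. The next lemma bounds $\nu$ at the iterates, however they depend on the splittings.

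**Lemma 3.6** *If $8B\le e^{n/2}$, then $\Pr(\nu(\bar z^k)\ge m)\le2e^{-n/2}$ for every $k<K$.*

**Proof** For fixed $p$, Proposition 3.4 and independence give
$$\Pr(\nu(p)\ge m)\le(8Be^{-n})^m\le e^{-nm/2}.$$
So the random set $S=\{p\in\mathbb B(0,2):\nu(p)\ge m\}$ has expected volume at most $(8\pi e/n)^{n/2}e^{-nm/2}$.

Condition on everything that precedes the draw of $\zeta_k$. Then $S$ is fixed, and $\bar z^k$ has a density bounded by $(n/(2\pi\varepsilon^4))^{n/2}$. Therefore
$$\Pr(\bar z^k\in S)\le(4e\,\varepsilon^{-4}e^{-m})^{n/2}\le e^{-n}.$$
Also $\Pr(\|\bar z^k\|>2)\le\Pr(\|\zeta_k\|>2)\le e^{-n/2}$. □

**Theorem 3.7** *Suppose that Assumption 3.1 holds and $n\ge C\log(1/\varepsilon)$. Then IRBP with $B=\lceil4m/\sqrt\varepsilon\rceil$ returns an $\varepsilon$-solution with probability at least $1-\varepsilon$, using $O(\varepsilon^{-3/2}\log(1/\varepsilon))$ oracle calls.*

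**Proof** For large $C$ we have $8B\le e^{n/2}$ and $Lr_*=L_1e^{-n/2}\le\sqrt\varepsilon/2$. Except with probability $(3K+B)e^{-n/2}\le\varepsilon$, all the Gaussians have norm at most $2$ and $\nu(\bar z^k)<m$ for all $k$.

Apply Lemma 2.5(i) to the regular envelopes. For each of the others, the linearization error is at most $2\|z-\bar z^k\|$ by Lipschitz continuity. Since $(L_F+L)/2\le\Lambda/8$ and $Lr_*+2m/B\le\sqrt\varepsilon$, we obtain (5). Lemma 3.5 completes the proof. □

### 3.4 A nearly optimal rate in high dimension

Theorem 3.7 takes $B$ large to dilute the irregular envelopes. In high dimension, $B=2m$ is enough. The splittings are exchangeable, so by concentration of measure an appreciable chance of one being irregular would make most of them irregular. This would contradict Lemma 3.6.

Let $X$ be the family of all $U_b$, $\xi_b$ and $\zeta_k$. The *reference run* on $X$ is the run in which the oracle always returns the certificate of least norm. Its points $\bar z^k$ are unchanged when the pairs $(U_b,\xi_b)$ are permuted. Put
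$$r_k=C_0(K+1)^k\sqrt{\frac{\log n}n}\ \ge r_* .$$
Let $\Omega_k$ be the set of $X$ for which, in the reference run, $(c_b^l,P_b)$ is $(2L,r_l)$-regular for all $l<k$ and all $b$.

**Lemma 3.8** *Let $X\in\Omega_k$ and $\operatorname{dist}(X,\tilde X)\le r_0$. Compare the reference run on $X$ with any run on $\tilde X$. For all $b$ and all $l\le\min\{k,K-1\}$,*
$$\|\tilde c_b^l-c_b^l\|+\lambda\|\tilde P_b-P_b\|\le r_l .\tag{6}$$

**Proof** Let $d_l=\max\{\|\tilde z^l-z^l\|,\|\tilde u^l-u^l\|\}$. The left side of (6), and the distance between the two extrapolated points, are each at most
$$d_l+(\varepsilon^2+\sigma\lambda+2\lambda)r_0\le d_l+r_0 .$$
We show by induction that $d_l+r_0\le r_l$. This holds for $l=0$. If it holds for some $l<k$, then Lemma 2.5(ii) gives $\|\tilde g_b^l-g_b^l\|\le2Lr_l$, and so $\|\tilde g^l-g^l\|\le3Lr_l$. As the projection is nonexpansive,
$$d_{l+1}\le d_l+\frac{3Lr_l}{\theta_l\Lambda}\le d_l+Kr_l .$$
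Hence $d_{l+1}+r_0\le r_{l+1}$. □

**Proposition 3.9** *If $B=2m$ and $8B\le e^{n/2}$, then $\Pr(X\notin\Omega_K)\le KB/n$.*

**Proof** Fix $k<K$. Let $\mathcal A_b$ be the set of $X\in\Omega_k$ for which $(c_b^k,P_b)$ is not $(2L,r_k)$-regular in the reference run. By symmetry, all the $\mathcal A_b$ have the same probability. It suffices to show that this probability is less than $1/n$, so suppose that it is not.

Fix $b$ and draw $\tilde X$ with the law of $X$. By Lemma 2.6(iv), with probability at least $3/4$ some $X\in\mathcal A_b$ lies within distance $r_0$ of $\tilde X$. In that case, in the reference run on $\tilde X$, the pair $(\tilde c_b^k,\tilde P_b)$ is not $(L,r_*)$-regular. Otherwise it would be $(L,r_k)$-regular, and (6) and Lemma 2.5(ii) would make $(c_b^k,P_b)$ a $(2L,r_k)$-regular pair.

Summing over $b$ gives $\mathbb E\,\nu(\bar z^k)\ge3B/4$ for the reference run. But Lemma 3.6 gives
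$$\mathbb E\,\nu(\bar z^k)\le m+2Be^{-n/2}<3B/4,$$
a contradiction. □

**Theorem 3.10** *Suppose that Assumption 3.1 holds and $n\ge\exp(C\varepsilon^{-1}\log(1/\varepsilon))$. Then IRBP with $B=2m$ returns an $\varepsilon$-solution with probability at least $1-\varepsilon$, using $O(\varepsilon^{-1}\log(1/\varepsilon))$ oracle calls.*

**Proof** Since $K=O(1/\varepsilon)$, for large $C$ we have $8B\le e^{n/2}$, $4Lr_K\le\sqrt\varepsilon$ and $KB/n+(K+B)e^{-n/2}\le\varepsilon$. So with probability at least $1-\varepsilon$, we have $X\in\Omega_K$ and all the Gaussians have norm at most $2$.

Apply Lemma 3.8 to the actual run, with $\tilde X=X$. By Lemma 2.5(ii), every pair $(c_b^k,P_b)$ of that run is $(4L,r_k)$-regular. Since $(L_F+4L)/2\le\Lambda/8$, Lemma 2.5(i) gives (5), and Lemma 3.5 applies. □

## 4 Lower complexity bounds

In this section, $F=0$ and $Z=\mathbb B(0,1)$. A method may choose its block queries adaptively and perform unlimited computation between them.

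**Theorem 4.1** *Let $\varepsilon\le\varepsilon_0$. Suppose that a method makes at most $N$ block queries and, for every convex $1$-Lipschitz $H$ and every oracle, returns an $\varepsilon$-solution with probability at least $2/3$.*

(i) *If it is deterministic and $n\ge C\varepsilon^{-2}$, then $N\ge\varepsilon^{-2}/C$.*

(ii) *If it makes only coordinate queries and $n\ge C\varepsilon^{-6}$, then $N\ge\varepsilon^{-2}/C$.*

(iii) *In all cases, if $n\ge C\varepsilon^{-4}$, then $N\ge\varepsilon^{-1}/C$.*

The subgradient method shows that the order in (i) and (ii) is exact.

**Proof** Let $T\ge5$ and consider a method that makes $T-1$ queries. We regard its output $z^T$ as a last query $\rho_T=\delta_{\{z^T\}}$. For a $1$-Lipschitz function, we will force the errors
$$\frac1{\sqrt T},\qquad\frac1{8\sqrt T},\qquad\frac1{16T}$$
in the three cases, provided that $n\ge4T$, $n\ge CT^6$ and $n\ge CT^4$, respectively. Taking the largest $T$ for which the error exceeds $\varepsilon$ then proves the theorem.

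In each case we construct coercive convex functions $H_1,\dots,H_T=H$, where $H_j$ depends only on the first $j$ of $T$ hidden objects. In the *ideal run*, the query $\rho_j$ receives an answer $(z^j,H_j(z^j),g^j)$ for $H_j$. We show that these are also answers for $H$.

In (ii) and (iii) the hidden objects are random, and we prove this with probability at least $1/2$ for each fixed random seed of the method. The oracle returns the ideal answer whenever it is valid. Averaging then gives one instance on which the method fails with probability at least $1/2$.

**(i)** Choose a unit vector $e_j$ orthogonal to $\operatorname{dom}\rho_j$ and to all earlier $e_i$ and $z^i$. This is possible because $n\ge4T$. Set
$$H_j(z)=\max\{\|z\|-2,\ \langle e_1,z\rangle,\dots,\langle e_j,z\rangle\}.$$
For $i\ge j$ we have $\langle e_i,z^j\rangle=0$, so $H(z^j)=H_j(z^j)\ge0$. Since $H\ge H_j$, it follows that $g^j\in\partial H(z^j)$. On the other hand, $H=-1/\sqrt T$ at the unit vector $-T^{-1/2}\sum_je_j$.

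**(ii)** Let $s=4\lceil8\log(8T)\rceil$, $\delta=1/(8T^{3/2})$ and $\tau=\delta/\sqrt s$. Draw independent uniform indices $i_{j,l}\in\{1,\dots,n\}$, for $j\le T$ and $l\le s$. Define
$$p_j(z)=\max_{I\subset\{1,\dots,s\},\ |I|=s/4}\Big(-\frac2{\sqrt s}\sum_{l\in I}z_{i_{j,l}}\Big),$$
$$H_j(z)=\max\Big\{2\|z\|-3,\ \max_{i\le j}\,(p_i(z)-i\delta)\Big\}.$$
A vector of norm less than $3$ has at most $9/\tau^2$ entries of modulus greater than $\tau$. For $n\ge CT^6$, the following three statements hold together with probability at least $1/2$.

- All the indices are distinct. The failure probability is at most $(Ts)^2/n$.
- Whenever $\|z^j\|<3$, at least $s/4$ of the entries $z^j_{i_{j,l}}$ have modulus at most $\tau$. Indeed, the coordinates frozen by $\rho_j$ and their values are independent of the $i_{j,l}$. If these values have norm less than $3$, at least $3n/8$ of them have modulus at most $\tau$. By Hoeffding's inequality, the failure probability is at most $Te^{-s/32}\le1/8$.
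- Whenever $\|z^j\|<3$, the entries of $z^j$ at all later indices have modulus at most $\tau$. The failure probability is at most $9T^2s/(\tau^2n)$.

On this event each $p_i$ is $1$-Lipschitz and $H$ is $2$-Lipschitz. If $\|z^j\|\ge3$, the term $2\|z^j\|-3$ dominates all others. Otherwise $p_j(z^j)\ge-\delta/2$, and $p_i(z^j)\le\delta/2$ for $i>j$. In both cases $H(z^j)=H_j(z^j)$, so the answers are valid as in (i).

The output satisfies $H(z^T)\ge-(T+\frac12)\delta\ge-3/(16\sqrt T)$. The unit vector with entries $(Ts)^{-1/2}$ at the drawn indices has value at most $-1/(2\sqrt T)$. The error for $H/2$ is therefore at least $1/(8\sqrt T)$.

**(iii)** Let $e_1,\dots,e_T$ be a uniformly random orthonormal family. Put
$$\mu=\sqrt T,\quad\mu_i=\mu+\frac{6(T-i)}\mu,\quad\tau=\frac1{14T^{3/2}},\quad a_i(z)=|\langle e_i,z\rangle-1|-1 .$$
Note that $-\langle e_i,z\rangle\le a_i(z)\le|\langle e_i,z\rangle|$. Let $W_j$ be the support function of
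$$S_j=\{w:\ \|w\|\le1,\ |\langle e_i,w\rangle|\le\tau\ \text{for }i\le j\}.$$
Then $W_j(z)$ is at least the norm of the component of $z$ orthogonal to $e_1,\dots,e_j$. Define the coercive functions
$$H_j=\max_{i\le j}\,(a_i+\mu_iW_j),\qquad \hat H_j=\max\Big\{\max_{i<j}\,(a_i+\mu_iW_{j-1}),\ (\tau+\mu_j)W_{j-1}\Big\}.$$

*Step 1: a typical event.* Both $\hat H_j$ and $\rho_j$ depend only on $e_1,\dots,e_{j-1}$. Let $\hat z$ minimize $\hat H_j+\rho_j$. By the optimality condition, there are weights $\omega_1,\dots,\omega_j\ge0$ with sum $1$ and a vector $w\in S_{j-1}$ with the following property. For $\bar\mu=\sum_{i\le j}\omega_i\mu_i$, the function
$$\ell(z)=\sum_{i<j}\omega_ia_i(z)+(\bar\mu+\omega_j\tau)\langle w,z\rangle$$
satisfies $\ell(\hat z)=\hat H_j(\hat z)$, and $\hat z$ minimizes $\ell+\rho_j$.

Let $E$ be the span of $\operatorname{dom}\rho_j$, $w$ and $e_1,\dots,e_{j-1}$. Write $e_j=p+q$ with $p\in E$ and $q\perp E$. Also write the certificate $g^j$ as a convex combination of vectors in $\partial a_i(z^j)+\mu_iw'$ over the active indices $i$, where $w'\in\partial W_j(z^j)$. Both $z^j$ and $w'$ depend only on $e_1,\dots,e_j$.

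For $n\ge CT^4$, with probability at least $1/2$ we have, for every $j$,
$$|\langle e_j,\hat z\rangle|\le\tau W_{j-1}(\hat z),\qquad|\langle e_j,w\rangle|\le\tau,\qquad\|p\|^2\le\tfrac23,\tag{7}$$
$$|\langle e_i,z^j\rangle|\le\tau W_j(z^j),\qquad|\langle e_i,w'\rangle|\le\tau\qquad\text{for }i>j.\tag{8}$$
Indeed, given the earlier vectors, each later one is uniform on the unit sphere of their orthogonal complement. So each of the $O(T^2)$ inner product bounds fails with probability at most $2e^{-n\tau^2/4}$. Conditionally, $\|p\|^2$ is a beta variable with mean at most $0.6$ and variance $O(1/n)$, so its bound fails with probability $O(1/n)$. Assume (7) and (8) from now on.

*Step 2: the answer makes little progress along $e_j$.* Put $W=W_j(z^j)$, $t=\langle e_j,z^j\rangle$ and $s=\langle w,z^j\rangle$. We claim that
$$t\le5W/\mu.\tag{9}$$
We may assume $t>0$. By (7), $w\in S_j$, so $|s|\le W$. Also $H_j(\hat z)\le\hat H_j(\hat z)$ by (7) and $W_j\le W_{j-1}$. Hence
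$$(H_j+\rho_j)(z^j)\le(\hat H_j+\rho_j)(\hat z)\le(\ell+\rho_j)(z^j).$$
Bounding $H_j(z^j)$ below by the $\omega$-average of its pieces gives $\bar\mu(W-s)\le\omega_j(t+\tau s)$. Thus
$$\mu(W-s)\le t+\tau W.\tag{10}$$

Next let $v=p-(\|p\|^2/\|q\|^2)\,q$. Then $v\perp e_j$, $\|v\|^2=\|p\|^2/\|q\|^2\le2$, and $\langle v,\cdot\rangle=\langle e_j,\cdot\rangle$ on $E$. In particular, $v\perp e_i$ for $i\le j$, $|\langle v,w\rangle|\le\tau$, and $\langle v,z^j\rangle=t$. It follows that $(\alpha w+\beta v)/\sqrt{1+\tau}\in S_j$ whenever $\alpha^2+2\beta^2=1$. Maximizing its inner product with $z^j$ gives
$$s^2+t^2/2\le(1+\tau)W^2.$$
So $W>0$, and by (10),
$$\frac{t^2}2\le2W(W-s)+\tau W^2\le\frac{2Wt}\mu+3\tau W^2.$$
Since $6\tau\le5/\mu^2$, this implies (9).

*Step 3: the answers are valid.* By (8), $w'\in S_T$. Hence $W_T(z^j)=W$ and $w'\in\partial W_T(z^j)$. For $i>j$, (8) and (9) give
$$a_i(z^j)+\mu_iW\le\Big(\tau+\mu_j-\frac6\mu\Big)W\le-t+\mu_jW\le a_j(z^j)+\mu_jW .$$
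So $H(z^j)=H_j(z^j)$, the active pieces of $H_j$ remain active in $H$, and $g^j\in\partial H(z^j)$.

*Step 4: the error.* By (9), $H(z^T)\ge(\mu-5/\mu)W_T(z^T)\ge0$. At the unit vector $z^*=T^{-1/2}\sum_ie_i$ we have $W_T(z^*)\le\tau\sqrt T$. Since $\mu_i\le7\sqrt T$,
$$H(z^*)\le-\frac1{\sqrt T}+7T\tau=-\frac1{2\sqrt T}.$$
The function $H$ is $8\sqrt T$-Lipschitz, so the error for $H/(8\sqrt T)$ is at least $1/(16T)$. □

## 5 Conclusions

We have studied what block proximal steps with subgradient certificates can achieve when the coupling is only convex and Lipschitz. In large dimension, deterministic blocks and coordinate blocks give no improvement in order over the subgradient method. Randomly rotated blocks give a polynomial improvement once $n\ge C\log(1/\varepsilon)$. For $n\ge\exp(C\varepsilon^{-1}\log(1/\varepsilon))$, the randomized complexity is of order $1/\varepsilon$ up to one logarithmic factor.

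The exponential threshold comes from the worst-case sensitivity estimate in Lemma 3.8. For $n$ between $C\varepsilon^{-4}$ and that threshold, our bounds leave the optimal exponent between $1$ and $3/2$. We also do not know whether the logarithm or the certificates can be removed, and the results do not cover the nonconvex biconvex couplings allowed in [11].

## References

1. Auslender, A., Teboulle, M.: Interior gradient and proximal methods for convex and conic optimization. SIAM J. Optim. **16**, 697–725 (2006)
2. Beck, A.: On the convergence of alternating minimization for convex programming with applications to iteratively reweighted least squares and decomposition schemes. SIAM J. Optim. **25**, 185–209 (2015)
3. Bento, G.C., Mordukhovich, B.S., Mota, T.S., Soubeyran, A.: Convergence rates for the alternating minimization algorithm in structured nonsmooth and nonconvex optimization. arXiv:2601.22850 (2026)
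4. Bolte, J., Sabach, S., Teboulle, M.: Proximal alternating linearized minimization for nonconvex and nonsmooth problems. Math. Program. **146**, 459–494 (2014)
5. Bubeck, S., Jiang, Q., Lee, Y.T., Li, Y., Sidford, A.: Complexity of highly parallel non-smooth convex optimization. In: Advances in Neural Information Processing Systems 32 (2019)
6. Caffarelli, L.A., Cabré, X.: Fully Nonlinear Elliptic Equations. American Mathematical Society, Providence (1995)
7. Chambolle, A., Pock, T.: A remark on accelerated block coordinate descent for computing the proximity operators of a sum of convex functions. SMAI J. Comput. Math. **1**, 29–54 (2015)
8. Devolder, O., Glineur, F., Nesterov, Y.: First-order methods of smooth convex optimization with inexact oracle. Math. Program. **146**, 37–75 (2014)
9. Diakonikolas, J., Orecchia, L.: Alternating randomized block coordinate descent. In: Proceedings of the 35th International Conference on Machine Learning (2018)
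10. Duchi, J.C., Bartlett, P.L., Wainwright, M.J.: Randomized smoothing for stochastic optimization. SIAM J. Optim. **22**, 674–701 (2012)
11. Gao, X., Cai, X., Wang, X., Han, D.: An alternating structure-adapted Bregman proximal gradient descent algorithm for constrained nonconvex nonsmooth optimization problems and its inertial variant. J. Global Optim. **87**, 277–300 (2023)
12. Ledoux, M.: The Concentration of Measure Phenomenon. American Mathematical Society, Providence (2001)
13. LeJeune, D., Patil, P., Javadi, H., Baraniuk, R.G., Tibshirani, R.J.: Asymptotics of the sketched pseudoinverse. SIAM J. Math. Data Sci. **6**, 199–225 (2024)
14. Meckes, E.S.: The Random Matrix Theory of the Classical Compact Groups. Cambridge University Press, Cambridge (2019)
15. Nemirovski, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983)
16. Nesterov, Y.: Smooth minimization of non-smooth functions. Math. Program. **103**, 127–152 (2005)
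17. Nikolova, M., Tan, P.: Alternating structure-adapted proximal gradient descent for nonconvex nonsmooth block-regularized problems. SIAM J. Optim. **29**, 2053–2078 (2019)
18. Stich, S.U., Müller, C.L., Gärtner, B.: Optimization of convex functions with random pursuit. SIAM J. Optim. **23**, 1284–1309 (2013)
19. Tseng, P.: Convergence of a block coordinate descent method for nondifferentiable minimization. J. Optim. Theory Appl. **109**, 475–494 (2001)
20. Woodworth, B., Srebro, N.: Tight complexity bounds for optimizing composite objectives. In: Advances in Neural Information Processing Systems 29 (2016)
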